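# Latent Energy-Score Transfer for Diagonal Gaussian Forecasts: A Cubic Dimension Law for Lipschitz Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic surrogate can be trained without decoding its samples if the latent Energy Score (ES) reproduces the physical one. We study the latent dimension needed for relative error $\eta$, with ES exponent one. For any $N$ states in an infinite-dimensional Hilbert space, we construct an autoencoder of dimension $O(\eta^{-3}\log^4(N/\eta))$ that attains this error for every diagonal Gaussian forecast. Its decoder is $O(\log(N/\eta))$-Lipschitz. The exponent three is optimal among decoders with Lipschitz constant $\eta^{-o(1)}$: the zero state and $N\ge\eta^{-3}$ orthonormal states require dimension $\eta^{-3+o(1)}$. For the same states and decoders, Gaussian forecasts with rank-one covariance require dimension at least $c\min\{N,\exp(\eta^{-1/2+o(1)})\}$. On this example, the bi-Lipschitz transfer bound with exact reconstruction cannot certify an error below order $1/\log^2 n$ in dimension $n<cN$, although error $n^{-1/3}$ is attainable for diagonal Gaussians, up to powers of $\log N$.

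## 1 Introduction

Proper scoring rules [Gneiting and Raftery, 2007] are increasingly used to train probabilistic surrogates for partial differential equations (PDEs) [Bülte et al., 2025]. Regueiro-Espino et al. [2025] evaluate the ES in the latent space of an autoencoder, which saves the cost of decoding. They prove that latent and physical scores are close when the decoder is nearly a scaled isometry. For a given distortion and exponent $\beta\le1$, they show that their coefficient on the dispersion term cannot be lowered.

This leaves open how accurate the transfer can be at a given latent dimension. Their bound protects every latent distribution, whereas their processor outputs a Gaussian with independent coordinates. We show that this restriction changes the answer from a logarithmic rate to a polynomial one, and we determine the exponent.

The closest earlier results come from dimension reduction. Dimension $O(\eta^{-2}\log N)$ preserves the distances between $N$ states [Johnson and Lindenstrauss, 1984], and Lipschitz extension turns such embeddings into stable autoencoders [Cohen et al., 2022]. The outer extension theorem of Mahabadi et al. [2018] gives a bi-Lipschitz decoder, but with distortion about three. Terminal embeddings preserve, within $1\pm\eta$, the distances from an arbitrary point to a finite set [Mahabadi et al., 2018, Narayanan and Nelson, 2019, Chiclana et al., 2024]. The ES also contains the distance between *two forecast samples*, neither of which is an encoded state. None of these results controls that term within $1\pm\eta$.

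**Contributions.**

- We construct a decoder that transfers the ES of all diagonal Gaussian forecasts on $N$ states in dimension $O(\eta^{-3}\log^4(N/\eta))$.
- We prove a matching lower bound $\eta^{-3+o(1)}$ for decoders with Lipschitz constant $\eta^{-o(1)}$. For these decoders, transferring the score costs one more power of $1/\eta$ than preserving distances between states.
- For the same decoders, we show that a single direction of correlation raises the worst-case cost to at least $\exp(\eta^{-1/2+o(1)})$, once $N$ is that large.

## 2 Background

**Problem** Let $X$ be an infinite-dimensional real Hilbert space, such as $L^2(\Omega)$, and let $\mathcal K\subset X$ be a finite set of states. An autoencoder is a pair of maps $e:\mathcal K\to\mathbb R^n$ and $g:\mathbb R^n\to X$. We write $\|\cdot\|$ for the physical norm and $|\cdot|$ for the latent Euclidean norm. A global scale factor can be absorbed into the latent coordinates. Unless stated otherwise, the constants $c,C>0$ are absolute and may change between occurrences.

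**Scoring rules** For independent $Z,Z'\sim P$ and $\beta\in(0,2)$, set

$$
\begin{aligned}
ES_Z^\beta&=\mathbb E|Z-e(x)|^\beta-\tfrac12\mathbb E|Z-Z'|^\beta,\\
ES_X^\beta&=\mathbb E\|g(Z)-x\|^\beta-\tfrac12\mathbb E\|g(Z)-g(Z')\|^\beta .
\end{aligned}
$$

We omit the superscript when $\beta=1$. For an $(\ell,L)$-bi-Lipschitz decoder with exact reconstruction, Theorem 1 of Regueiro-Espino et al. [2025] reads

$$
\ell\,ES_Z-\tfrac{L-\ell}2\,\mathbb E|Z-Z'|\ \le\ ES_X\ \le\ L\,ES_Z+\tfrac{L-\ell}2\,\mathbb E|Z-Z'| . \tag{1}
$$

**Accurate transfer** An autoencoder is *$\eta$-accurate* for a class of forecasts if, for all $P$ in the class and all $x\in\mathcal K$,

$$|ES_X-ES_Z|\le\eta\,ES_Z .$$

It is *weakly $\eta$-accurate* if this holds with right side $\eta(1+ES_Z)$, which permits a small reconstruction error. Gaussian forecasts may be degenerate, so point masses are included. For a Lipschitz decoder, accuracy for nondegenerate diagonal Gaussians implies accuracy for degenerate ones by taking limits.

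## 3 Methodology

**Transfer for independent coordinates** Our first result applies to every finite set of states.

**Theorem 1 (Upper bound).** *Let $|\mathcal K|=N\ge2$ and $\eta\in(0,1/2)$. There are an affine encoder and a $C\log(N/\eta)$-Lipschitz decoder, with exact reconstruction and*

$$n\le C\eta^{-3}\log^4(N/\eta),$$

*that are $\eta$-accurate for diagonal Gaussian forecasts. Moreover, for every $x\in\mathcal K$, every $\beta\in(0,2)$, and every $P$ with independent coordinates and finite $\beta$-th moment,*

$$|ES_X^\beta-ES_Z^\beta|\le\eta\,\mathbb E|Z-e(x)|^\beta .$$

The proof is in Appendix A. For a compact set of states, apply the theorem to an $r$-net and encode each state through its nearest net point. Since $ES_X$ is 1-Lipschitz in $x$, diagonal Gaussians then satisfy $|ES_X-ES_Z|\le\eta\,ES_Z+r$.

**Lower bounds** Let $\mathcal K_N=\{0,x_1,\dots,x_N\}$, where the $x_i$ are orthonormal. In the next two results the encoder is arbitrary, and the decoder need not be injective.

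**Theorem 2 (The exponent three is optimal).** *For every $\zeta>0$ there are $\theta,\eta_0>0$ such that the following holds for $\eta<\eta_0$ and $N\ge\eta^{-3}$. If an autoencoder with an $\eta^{-\theta}$-Lipschitz decoder is weakly $\eta$-accurate on $\mathcal K_N$ for diagonal Gaussian forecasts, then*

$$n\ge\eta^{-3+\zeta}.$$

**Theorem 3 (One direction of correlation).** *For every $\zeta>0$ there are $\theta,\eta_0>0$ such that the following holds for $\eta<\eta_0$. If an autoencoder with an $\eta^{-\theta}$-Lipschitz decoder is weakly $\eta$-accurate on $\mathcal K_N$ for Gaussian forecasts with covariance of rank at most one, then*

$$n\ge c\min\{N,\ \exp(\eta^{-1/2+\zeta})\}.$$

The proofs are in Appendices B and C. The exponent three comes from two competing requirements. Diagonal Gaussians force the Jacobian of a smoothed decoder to stay within squared Hilbert–Schmidt distance about $n\eta$ of one fixed operator. Point forecasts force the decoder to respond to about $\eta^{-2}$ superposed states, which we choose so that the fixed operator ignores them. Thus $n\eta$ must be at least about $\eta^{-2}$.

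**Algorithmic framework: two steps** Translate $\mathcal K$ to contain $0$ and let $H=\operatorname{span}\mathcal K$. Identify $H\oplus\mathbb R^n\oplus\mathbb R$ with a subspace of $X$. Let $\mathcal U$ be the set of unit secants $(x-x')/\|x-x'\|$ of $\mathcal K$, and write $Ua=\sum_u a_uu$ for $a\in\mathbb R^{\mathcal U}$. Put

$$\Lambda=2\log(N/\eta),\qquad p=1+1/\Lambda,\qquad n=\lceil C_0\eta^{-3}\Lambda^4\rceil,$$

where $C_0$ is a large absolute constant.

*Step 1: Encoding.* Take $e=S$, where $S:H\to\mathbb R^n$ is a suitable draw of a Gaussian matrix (Lemma 4). The seminorm $|w|_*=\max_{u\in\mathcal U}|\langle w,Su\rangle|$ measures how well $w$ aligns with an encoded secant.

*Step 2: Decoding.* Given $z$, form the weighted average

$$b(z)=\sum_{x\in\mathcal K}\pi_x x,\qquad \pi_x\propto|z-Sx|_*^{-\Lambda},\qquad\sum_x\pi_x=1,$$

with $b(z)=x$ if $|z-Sx|_*=0$. For $y=z-Sb(z)$, define

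$$
\begin{aligned}
a(y)&=\arg\min_a\ \tfrac12\|Ua\|^2-\langle y,SUa\rangle+\tfrac{\eta^2}2\|a\|_p^2,\qquad \phi(y)=Ua(y),\\
h(y)&=\big(2\eta^2\|a(y)\|_p^2+(1+\eta)\|\phi(y)\|^2-|S\phi(y)|^2\big)^{1/2}.
\end{aligned}\tag{2}
$$

The decoder is

$$g(z)=\big(\psi,\ z-S\psi,\ h(y)\big),\qquad\psi=b(z)+\phi(y).\tag{3}$$

The convex program is a smoothed form of atomic-norm denoising [Bhaskar et al., 2013]. The norm-restoring last coordinate is borrowed from terminal embeddings. Independent latent noise is incoherent with the encoded secants, in the spirit of Donoho and Huo [2001], so it passes through the middle block almost unchanged.

## 4 Example

Consider a compactly supported pulse of unit $L^2$ norm transported by $\partial_tu+\partial_xu=0$. The rest state and $N$ snapshots with disjoint supports form a copy of $\mathcal K_N$.

**Comparison with geometry preservation** Suppose an $(\ell,L)$-bi-Lipschitz decoder reconstructs these states exactly, with $n<cN$. After rescaling to $\ell=1$, Lemma 10 gives

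$$L/\ell\ge1+c/\log^2(2n).\tag{4}$$

That lemma adapts an argument of Enflo et al. [1975], and a closely related theorem on near-isometries is due to Kalton [2003]. We do not claim it as new. By (4), the interval (1) has relative width at least $c/\log^2(2n)$. For diagonal Gaussians, Theorem 1 attains error $n^{-1/3}$ up to powers of $\log N$.

| Requirement | Least latent dimension |
|---|---|
| Distances between states preserved within $1\pm\eta$ | $\eta^{-2+o(1)}$ (classical) |
| $\eta$-accuracy for diagonal Gaussians | $\eta^{-3+o(1)}$ (Theorems 1 and 2) |
| $\eta$-accuracy for rank-one Gaussians | $\Theta(N)$ (Theorem 3) |
| Exact reconstruction and $L/\ell\le1+\eta$ | $\Theta(N)$ (Lemma 10) |

Table 1: The pulse example with $N=\lceil\eta^{-A}\rceil$, for fixed $A\ge3$ and $\eta\to0$. Decoders are restricted to the Lipschitz bound of Theorem 1. The last two rows are attained by a linear isometry with $n=N$.

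## 5 Conclusion

For decoders with Lipschitz constant $\eta^{-o(1)}$, the worst-case latent dimension for diagonal Gaussian forecasts has exponent exactly three in $1/\eta$. This is far below what a near-isometric decoder needs, and the gain is lost once the forecast has one arbitrary direction of correlation.

The results are asymptotic, and the lower bounds are proved for $\beta=1$ only. Theorem 2 uses forecasts with spread up to about $1/\eta$ times the spacing of the states. Theorem 1 does not cover multi-step rollouts, whose coordinates are generally dependent. It concerns scores and does not guarantee physically plausible samples. The optimal power of $\log N$ remains open.

## A Transfer for independent coordinates

Define $\|\psi\|_{\mathcal U}=\min\{\|a\|_1:Ua=\psi\}$ on $H$. Then $\|\psi\|\le\|\psi\|_{\mathcal U}$, with equality for differences of states, and

$$|\langle w,S\psi\rangle|\le|w|_*\|\psi\|_{\mathcal U}.$$

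Since $\log|\mathcal U|\le\Lambda$, Hölder's inequality gives $\|a\|_1\le3\|a\|_p$. The symbol $\Delta$ denotes the difference of a quantity at two inputs.

**Lemma 4.** *There is a linear map $S:H\to\mathbb R^n$ such that, with $\delta^2=\eta^3/(54\Lambda)$,*

$$\big||S\psi|-\|\psi\|\big|\le\delta\|\psi\|_{\mathcal U}\quad(\psi\in H),\qquad\max_{u,j}\,(Su)_j^2\le C\Lambda/n.\tag{5}$$

*Proof.* For a standard Gaussian matrix $\Gamma$ with $n$ rows, a standard Gaussian vector $G$, and a bounded set $T$, the matrix deviation inequality [Liaw et al., 2017] states

$$\mathbb E\sup_{\psi\in T}\big||\Gamma\psi|-\sqrt n\|\psi\|\big|\le C\,\mathbb E\sup_{\psi\in T}|\langle G,\psi\rangle|.$$

For $T=\operatorname{conv}\mathcal U$, the unit ball of $\|\cdot\|_{\mathcal U}$, the right side is at most $C\sqrt\Lambda$. Take $S=\Gamma/\sqrt n$. The first property holds with probability at least $3/4$ by Markov's inequality, and so does the second by a union bound. □

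In particular, $|S\psi|\le2\|\psi\|_{\mathcal U}$, $|w|_*\le2|w|$, and $|S(x-x')|_*\ge\frac12\|x-x'\|$ for states $x,x'$. The last inequality shows that $b$ is well defined. The next lemma is an explicit Lipschitz extension with the logarithmic loss familiar from Johnson et al. [1986].

**Lemma 5.** *For all $x\in\mathcal K$ and all latent inputs,*

$$\|b(z)-x\|_{\mathcal U}\le8|z-Sx|_*,\qquad\|\Delta b\|_{\mathcal U}\le16\Lambda|\Delta z|_* .$$

*Proof.* Let $d_x=|z-Sx|_*$ and $d=\min_xd_x=d_{x_0}$. We have $\|x-x'\|\le2(d_x+d_{x'})$, which gives the first claim when $d=0$. If $d>0$, Hölder's inequality gives

$$\sum_x\pi_xd_x\le N^{1/\Lambda}\Big(\sum_xd_x^{-\Lambda}\Big)^{-1/\Lambda}\le3d.$$

Hence $\sum_{x'}\pi_{x'}\|x'-x\|\le8d_x$, proving the first claim.

Now move along a segment with velocity $w=\Delta z$. If $d>0$ throughout, then $|\dot\pi_x|\le2\Lambda\pi_x|w|_*/d$ almost everywhere. Since $\sum_x\dot\pi_x=0$,

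$$\|\dot b\|_{\mathcal U}\le\sum_x|\dot\pi_x|\,\|x-x_0\|\le16\Lambda|w|_* .$$

If some $d_x$ vanishes on the segment, apply the first claim with this $x$ at both endpoints. □

**Lemma 6.** *The quantities in (2) are well defined. For all $u\in\mathcal U$,*

$$\langle y,S\phi\rangle=\|\phi\|^2+\eta^2\|a\|_p^2\le2|y|^2,\qquad|\langle y,Su\rangle-\langle\phi,u\rangle|\le2\eta|y|.\tag{6}$$

*For any two inputs,*

$$\|\Delta\phi\|+|S\Delta\phi|+|\Delta h|+\frac{\eta}{\sqrt\Lambda}\|\Delta a\|_1\le C\min\Big\{|\Delta y|,\ \frac{\sqrt\Lambda}\eta|\Delta y|_*\Big\}.\tag{7}$$

*Proof.* Define a norm and a symmetric bilinear form by

$$[a]^2=\eta\|Ua\|^2+\eta^2\Lambda^{-1}\|a\|_p^2,\qquad B(a,a')=\langle SUa,SUa'\rangle-\langle Ua,Ua'\rangle.$$

By (5),

$$|B(a,a)|\le2\delta\|Ua\|\|a\|_1+\delta^2\|a\|_1^2\le\tfrac\eta2\|Ua\|^2+\tfrac{3\delta^2}\eta\|a\|_1^2\le\tfrac12[a]^2.$$

Polarization gives $|B(a,a')|\le[a][a']$. The radicand in (2) is nonnegative, because

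$$h^2=2\eta^2\|a\|_p^2+\eta\|\phi\|^2-B(a,a)\ge\tfrac12\big(\eta^2\|a\|_p^2+\eta\|\phi\|^2\big)\ge\tfrac12[a]^2.\tag{8}$$

Let $j(a)=\nabla\frac12\|a\|_p^2$. Then $\langle j(a),a\rangle=\|a\|_p^2$ and $\|j(a)\|_{p/(p-1)}=\|a\|_p$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [Ball et al., 1994]. Thus the minimizer in (2) exists and is unique, and

$$\langle\Delta j,\Delta a\rangle\ge\max\big\{\Lambda^{-1}\|\Delta a\|_p^2,\ (\Delta\|a\|_p)^2\big\}.$$

The second bound here follows from Hölder's inequality.

The optimality condition is $\langle y,Su\rangle-\langle\phi,u\rangle=\eta^2j(a)_u$. Subtract it at two inputs and pair with $\Delta a$ to obtain

$$\mathcal E:=\langle\Delta y,S\Delta\phi\rangle=\|\Delta\phi\|^2+\eta^2\langle\Delta j,\Delta a\rangle.$$

Each of $\|\Delta\phi\|$, $[\Delta a]$ and $\eta|\Delta\|a\|_p|$ is therefore at most $\sqrt{\mathcal E}$. It follows that $|S\Delta\phi|^2\le\frac32\mathcal E$ and $\|\Delta a\|_1\le3\sqrt{\Lambda\mathcal E}/\eta$. Substituting these into $\mathcal E\le|\Delta y||S\Delta\phi|$ and $\mathcal E\le|\Delta y|_*\|\Delta a\|_1$ gives

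$$\mathcal E\le\min\big\{\tfrac32|\Delta y|^2,\ 9\Lambda\eta^{-2}|\Delta y|_*^2\big\}.$$

Taking one input to be zero, and using the optimality condition, proves (6). Finally, with primes denoting the second input,

$$|\Delta(h^2)|\le2\eta^2\big|\Delta\|a\|_p\big|(\|a\|_p+\|a'\|_p)+\eta\|\Delta\phi\|(\|\phi\|+\|\phi'\|)+[\Delta a]([a]+[a']).$$

By (8) this is at most $C\sqrt{\mathcal E}(h+h')$. Hence $|\Delta h|\le C\sqrt{\mathcal E}$, which completes (7). □

*Proof (Theorem 1).* **Distances to states.** Fix $z$ and $x$, and put $D=|z-Sx|$ and $v=b(z)-x$. Lemma 5 gives $\|v\|_{\mathcal U}\le CD$. Since $y=z-Sx-Sv$, also $|y|\le CD$. By (2), (3) and the identity in (6),

$$
\begin{aligned}
\|g(z)-x\|^2&=|y|^2+2\langle\phi,v\rangle+\|v\|^2+\eta\|\phi\|^2,\\
D^2&=|y|^2+2\langle y,Sv\rangle+|Sv|^2.
\end{aligned}
$$

Comparing terms by (5) and (6) yields

$$\big|\|g(z)-x\|^2-D^2\big|\le C\eta D^2.\tag{9}$$

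In particular, $g(Sx)=x$.

**Distances between samples.** Let $w=\Delta z$, so that $\Delta y=w-S\Delta b$. Lemma 5 and the first bound in (7) show that $g$ is $C\Lambda$-Lipschitz.

Next split the change in $y$ into the two steps $w$ and $-S\Delta b$. Apply the second bound in (7) to the step $w$, and the first bound to the other step. The left side of (7) is then at most $C\Lambda\eta^{-1}|w|_*$. Consequently,

$$\|\Delta\psi\|+|S\Delta\psi|+|\Delta h|\le C\Lambda\eta^{-1}|w|_*,\qquad\|\Delta\psi\|_{\mathcal U}\le C\Lambda^{3/2}\eta^{-2}|w|_*.$$

Expanding (3) gives

$$\big|\|\Delta g\|^2-|w|^2\big|\le\|\Delta\psi\|^2+|S\Delta\psi|^2+|\Delta h|^2+2|w|_*\|\Delta\psi\|_{\mathcal U}\le C\Lambda^2\eta^{-2}|w|_*^2.\tag{10}$$

**Scores.** If $P$ has independent coordinates, then $w=Z-Z'$ has independent symmetric coordinates. Conditionally on the magnitudes $|w_j|$, each $\langle w,Su\rangle$ is a sum with independent random signs. By (5) it is sub-Gaussian with variance proxy $C\Lambda|w|^2/n$. The conditional mean of $|w|_*^2$ is therefore at most $C\Lambda^2|w|^2/n$.

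Use $|t^{\beta/2}-1|\le|t-1|$ for $t\ge0$. Then (10) and the choice of $n$ give

$$\mathbb E\big|\|\Delta g\|^\beta-|w|^\beta\big|\le C\eta\,\mathbb E|w|^\beta\le C\eta\,\mathbb E|Z-Sx|^\beta.$$

Together with (9), this proves $|ES_X^\beta-ES_Z^\beta|\le C\eta\,\mathbb E|Z-Sx|^\beta$.

If $Z$ is Gaussian with mean $\mu$, symmetry about $\mu$ gives

$$\mathbb E|Z-Z'|=\sqrt2\,\mathbb E|Z-\mu|\le\sqrt2\,\mathbb E|Z-Sx|.$$

Hence $ES_Z\ge(1-2^{-1/2})\mathbb E|Z-Sx|$. Running the construction with $\eta/C$ in place of $\eta$ proves both assertions. □

## B The cubic lower bound

### B.1 Conventions and first consequences

Fix a small $\theta>0$, to be chosen in terms of $\zeta$. Put $R=\eta^{-4\theta}$ and $L=R^{1/4}$, so that $g$ is $L$-Lipschitz. We take $\eta$ small depending on $\theta$ and $\zeta$. We write $O^*(t)$ for a quantity bounded in absolute value by $C_\theta R^Ct$, where the exponent $C$ is *absolute*. Fixed powers of $L$ and of $\log(1/\eta)$ are $O^*(1)$.

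Translate the latent space so that $e(0)=0$, and put $v_i=e(x_i)$. Weak accuracy for point masses says

$$\big|\|g(z)-x\|-|z-e(x)|\big|\le\eta(1+|z-e(x)|).$$

Thus $\|g(0)\|\le\eta$, $\|g(v_i)-x_i\|\le\eta$, and $|v_i|=1+O(\eta)$. Polarization gives

$$|\langle g(z),x_i\rangle-\langle z,v_i\rangle|\le C\eta(1+|z|^2),\tag{11}$$

and in particular $|\langle v_i,v_j\rangle|\le C\eta$ for $i\ne j$. Comparing the scores at $x=0$ gives, for every forecast in the class,

$$\big|\mathbb E\|g(Z)-g(Z')\|-\mathbb E|Z-Z'|\big|\le4\eta(1+\mathbb E|Z|).\tag{12}$$

By averaging, (12) also holds when $Z,Z'$ are conditionally i.i.d. with conditional law in the class.

### B.2 Gaussians on a line

**Lemma 7.** *Suppose (12) holds for all Gaussians supported on a line. Then, with $\varepsilon=O^*(\eta)$, all points $z,z'$ on that line satisfy*

$$\big|\|g(z)-g(z')\|-|z-z'|\big|\le\varepsilon(1+|z|+|z'|).\tag{13}$$

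*Proof.* Let $\lambda=1+|z|+|z'|$, let $u$ be the unit vector from $z$ to $z'$, and put $\gamma(t)=g(z+\lambda tu)/\lambda$. The two points correspond to $0$ and some $t_1\in[0,1]$. The curve $\gamma$ is $L$-Lipschitz and satisfies (12) for i.i.d. scalar Gaussians $T,T'$.

Let $\Phi$ be the standard normal distribution function. Let $\Xi$ have density $\sqrt\pi\,\Phi(1-\Phi)$, which is symmetric and has Gaussian tails, and set $\gamma_\sigma(\mu)=\mathbb E\gamma(\mu+\sigma\Xi)$. For $T,T'\sim\mathcal N(\mu,\sigma^2)$, writing increments as integrals of $\gamma'$ shows

$$\mathbb E\big[\operatorname{sign}(T-T')(\gamma(T)-\gamma(T'))\big]=\mathbb E|T-T'|\;\gamma_\sigma'(\mu).$$

Put $M=\log(1/\eta)$. By (12), $\|\gamma_\sigma'(\mu)\|\le1+C\eta M/\sigma$ for $|\mu|\le M$ and $\sigma\le1$.

**Upper bound.** Define

$$\omega(l)=\sup\big\{\|\gamma(s)-\gamma(t)\|-|s-t|:\ s,t\in[-M,M],\ |s-t|\le l\big\}.$$

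Take $s<t$ in $[-M,M]$ with $l<t-s\le Rl$, and let $\sigma=l/(2M)$. When $|\Xi|\le M$, the point $s+l/2+\sigma\Xi$ lies in $[s,s+l]$. By symmetry of $\Xi$ and its tail bound,

$$\|\gamma(s)-\gamma_\sigma(s+l/2)\|\le l/2+\omega(l)+CL\eta.$$

The same bound holds for $\|\gamma(t)-\gamma_\sigma(t-l/2)\|$. Between $s+l/2$ and $t-l/2$, the curve $\gamma_\sigma$ has length at most $t-s-l+CR\eta M^2$. Therefore

$$\omega(Rl)\le2\omega(l)+O^*(\eta).$$

Start from $\omega(\eta)\le L\eta$ and iterate $\lceil1/(4\theta)\rceil+1$ times. This gives $\omega:=\omega(2M)=O^*(\eta)$.

**Lower bound.** Let $d=t_1-\|\gamma(t_1)-\gamma(0)\|$. For independent standard Gaussians $T,T'$, put

$$W=|T-T'|+\omega-\|\gamma(T)-\gamma(T')\|.$$

We have $W\ge0$ on $[-M,M]^2$, and the complement contributes $O^*(\eta)$ to $\mathbb E|W|$. On the event $\{-M\le T\le0,\ 1\le T'\le M\}$, the triangle inequality through $0$ and $t_1$ gives $W\ge d-\omega$. This event has probability at least $c$, while $\mathbb EW\le\omega+8\eta$ by (12). Hence $d\le O^*(\eta)$. □

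We record a consequence. Let $z_t=(1-t)z+tz'$ with $t\in[0,1]$. The square of the left side of (14) below equals

$$(1-t)\|g(z_t)-g(z)\|^2+t\|g(z_t)-g(z')\|^2-t(1-t)\|g(z)-g(z')\|^2.$$

This expression vanishes for an isometry. So (13) on a line, with $\varepsilon\le1$, implies

$$\|g(z_t)-(1-t)g(z)-tg(z')\|\le C\sqrt\varepsilon\,(1+|z|+|z'|).\tag{14}$$

### B.3 The smoothed decoder is almost affine

For the rest of Appendix B, assume the hypotheses of Theorem 2 and suppose for contradiction that $n<\eta^{-3+\zeta}$. Then $n/N<\eta^\zeta$.

The Gram matrix of the $v_i$ has rank at most $n$, so its squared trace is at most $n$ times its squared Frobenius norm. This gives $N^2/2\le n(2N+C\eta^2N^2)$, and hence $n\ge c\eta^{-2}$. Set

$$\tau=R/\sqrt n=O^*(\eta),\qquad\bar g(y)=\mathbb Eg(y+\tau G),$$

where $G$ is a standard Gaussian vector.

A square-integrable $X$-valued function of $G$ has an orthogonal Hermite expansion $F=\sum_kF_k$. Its best affine approximation is $F_0+F_1$, and we call the remainder $F_{\ge2}$ its *non-affine part*. For $\rho$-correlated standard Gaussian vectors $G,G'$,

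$$\mathcal D_\rho(F):=\tfrac12\mathbb E\|F(G)-F(G')\|^2=\sum_{k\ge1}(1-\rho^k)\|F_k\|_2^2.$$

It follows that

$$\|F_{\ge2}\|_2^2\le2\big(2\mathcal D_{1/2}(F)-\mathcal D_0(F)\big).\tag{15}$$

**Lemma 8.** *Let $|z|\le1$ and let $\Sigma$ be a diagonal covariance with $\operatorname{tr}\Sigma\le R^{1/2}$. The non-affine part of $G\mapsto\bar g(z+\Sigma^{1/2}G)$ has squared $L^2$ norm $O^*(\eta)$.*

*Proof.* Inequality (12) controls first moments of distances, whereas (15) needs second moments. We recover these by varying the correlation of the smoothing noise.

For $\rho\in[0,1]$ and $\rho$-correlated $G,G'$, put $t=2(1-\rho)R^2$ and

$$m_\rho(y,y')=\mathbb E\|g(y+\tau G)-g(y'+\tau G')\|^2.$$

By the Gaussian Poincaré inequality, the norm inside has standard deviation at most $2L\tau$. Its mean is thus $\sqrt{m_\rho(y,y')}+O^*(\eta)$. The same holds with $g$ replaced by the identity, for which the second moment is $|y-y'|^2+t$.

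Let $Z,Z'$ be conditionally i.i.d. diagonal Gaussians, independent of $(G,G')$. Conditioning also on the common part of $G$ and $G'$, we may apply (12) to $Z+\tau G$ and $Z'+\tau G'$. With $w=Z-Z'$,

$$\mathbb E\sqrt{m_\rho(Z,Z')}=\mathbb E\sqrt{t+|w|^2}+O^*(\eta)(1+\mathbb E|Z|).\tag{16}$$

First take $Z=Z'=y$. Both square roots are at most $CLR$, so $m_\rho(y,y)=t+O^*(\eta)(1+|y|)$. For $F^y(G)=g(y+\tau G)$, inequality (15) and the case $\rho=0$ give

$$\|F^y_{\ge2}\|_2^2=O^*(\eta)(1+|y|),\qquad\|F_1^y\|_2^2=R^2+O^*(\eta)(1+|y|).$$

For two points $y,y'$, define

$$Y_0=\|\bar g(y)-\bar g(y')\|^2,\qquad Y_1=\|F_1^y-F_1^{y'}\|_2^2,\qquad Y=Y_0+Y_1,\qquad\alpha=1-\frac{Y_1}{2R^2}.$$

Note that $Y\le L^2|y-y'|^2$. Expanding $m_\rho$ by Hermite degree gives

$$m_\rho(y,y')=t+Y_0+\rho Y_1+O^*(\eta)(1+|y|+|y'|),\qquad t+Y_0+\rho Y_1=\alpha t+Y.\tag{17}$$

Now let $Z,Z'$ each have law $\mathcal N(z,\Sigma)$, with correlation $r\in\{0,\frac12\}$, and evaluate these quantities at $(Z,Z')$. Let $\mathcal G=\{|w|^2\le R\}$. Since $\mathbb E|w|^2\le2R^{1/2}$, Gaussian tails make the contribution of $\mathcal G^c$ to (16), $\mathbb EY_0$ and $\mathbb E|w|^2$ smaller than any power of $\eta$. On $\mathcal G$ we have $Y\le R^{3/2}$ and $\frac12\le\alpha\le1$. For $s\ge0$, set

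$$\Psi(s)=\mathbb E\,\mathbf 1_{\mathcal G}\Big(\sqrt{\alpha+sY/R^2}-\sqrt{1+s|w|^2/R^2}\Big).$$

Let $q=\lceil1/\theta\rceil$. Apply (16) and (17) with $t=R^2/s\ge1$ to get $\Psi(s)=O^*(\eta)$ for $s=1,\dots,q$. Also,

$$|\Psi^{(q)}|\le C_qR^{-q/2}\le C_q\eta\quad\text{on }[0,q].$$

So the Taylor polynomial of $\Psi$ at zero, of degree $q-1$, is $O^*(\eta)$ at $q$ fixed nodes. By Lagrange interpolation, its coefficients $\Psi(0)$ and $\Psi'(0)$ are $O^*(\eta)$.

Since $1-\sqrt\alpha\ge Y_1/(4R^2)$, the bound on $\Psi(0)$ gives $\mathbb E\mathbf 1_{\mathcal G}Y_1=O^*(\eta)$. The bound on $\Psi'(0)$ gives $\mathbb E\mathbf 1_{\mathcal G}(Y/\sqrt\alpha-|w|^2)=O^*(\eta)$. On $\mathcal G$ we have $|Y/\sqrt\alpha-Y_0|\le CY_1$. Therefore

$$\mathbb EY_0=\mathbb E|w|^2+O^*(\eta).$$

For the function in the statement, this says $\mathcal D_r=(1-r)\operatorname{tr}\Sigma+O^*(\eta)$ for $r=0$ and $r=\frac12$. Apply (15). □

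### B.4 The Jacobian is almost constant

We add further noise whose coordinates have random scales between about $n^{-1/2}$ and $1$. Let $s_1,\dots,s_n$ be i.i.d. on $\{2^{-i}:0\le i\le\lfloor\log_4n\rfloor\}$, with probabilities $\pi_s\propto s^{-2}$. Then

$$\frac3{4n}\le\pi_ss^2\le\frac4n.$$

Put $\xi=(s_jG_j)_{j\le n}$ with a fresh standard Gaussian vector $G$, so that $\mathbb E|\xi|^2\le C\log n$. Define $\tilde g(z)=\mathbb E\bar g(z+\xi)$.

**Lemma 9.** *There is a linear map $J:\mathbb R^n\to X$ with $\|J\|_{HS}^2\le L^2n$ such that*

$$\|\nabla\tilde g(z)-J\|_{HS}^2=O^*(n\eta)\qquad\text{for all }|z|\le1.$$

*Proof.* **Scales above one.** Let $\mathbf e_j$ be a coordinate vector, and define

$$V_y(s)=\frac{g(y+s\mathbf e_j)-g(y-s\mathbf e_j)}{2s},\qquad J\mathbf e_j=V_0(1/\eta).$$

Each column of $J$ has norm at most $L$. Lemma 7 applies to every axis-parallel line. So by (14), for $s\ge1+|y|$ and $|t|\le s$,

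$$\|g(y+t\mathbf e_j)-g(y)-tV_y(s)\|\le C\sqrt\varepsilon\,s.$$

In particular, $\|V_y(s')-V_y(s)\|\le C\sqrt\varepsilon$ for $s/2\le s'\le s$. Chain this from $s=1+|y|+|t|$ up to $1/\eta$, and use $\|V_y(1/\eta)-J\mathbf e_j\|\le L\eta|y|$. We obtain

$$\|g(y+t\mathbf e_j)-g(y)-tJ\mathbf e_j\|\le O^*(\sqrt\eta)\,(1+|y|+|t|)^2.\tag{18}$$

If $1+|y|+|t|>1/\eta$, then (18) follows instead from the trivial bound $2L|t|$.

**Scales below one.** Fix $|z|\le1$ and let $f_j(t)=\mathbb E\bar g(z+\xi-\xi_j\mathbf e_j+t\mathbf e_j)$. View $f=(f_j)_j$ as a curve in $X^n$, which we identify with the Hilbert–Schmidt operators $\mathbb R^n\to X$. For a standard scalar Gaussian $T$, the best affine approximation to $f$ under the law of $sT$ has slope

$$J_s=s^{-1}\mathbb E[Tf(sT)]=\mathbb Ef'(sT).$$

Let $\mathcal R_s$ be its $L^2$ error. Observe that $\nabla\tilde g(z)=\sum_s\pi_sJ_s$.

Given the scales, let $Q$ be the non-affine part of $G\mapsto\bar g(z+\xi)$. Since $s_j^2\le1$, we have $\mathbb E\exp(\sum_js_j^2)\le\exp(2\mathbb E|\xi|^2)\le n^C$. So $\sum_js_j^2\le R^{1/2}$, except with probability at most $n^C\exp(-R^{1/2})$. Lemma 8, together with the trivial bound $L^2n$ on the exceptional event, gives $\mathbb E\|Q\|^2=O^*(\eta)$.

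For fixed scales, the projections $\mathbb E[Q\mid G_j]$ are mutually orthogonal. Averaging the $j$-th projection over all scales other than $s_j$ gives the non-affine part of $G_j\mapsto f_j(s_jG_j)$. The inequalities of Bessel and Jensen therefore imply

$$\sum_s\pi_s\mathcal R_s^2\le\mathbb E\|Q\|^2=O^*(\eta),\qquad\text{so}\qquad\mathcal R_s\le O^*(\sqrt{n\eta})\,s.$$

The density of $sT$ is at most twice that of $2sT$. Comparing the two affine approximations under the law of $sT$ gives

$$s\|J_s-J_{2s}\|_{HS}\le\mathcal R_s+\sqrt2\,\mathcal R_{2s}.$$

There are $O(\log n)$ scales, so $\|J_s-J_1\|_{HS}=O^*(\sqrt{n\eta})$ for each of them.

**Joining the two ranges.** We can write $f_j(t)=\mathbb Eg(W_j+t\mathbf e_j)$ for a random vector $W_j$ with $\mathbb E|W_j|^2\le CR^2$. Hence, with $T$ independent of $W_j$,

$$J_1\mathbf e_j=\mathbb E\big[T\big(g(W_j+T\mathbf e_j)-g(W_j)\big)\big].$$

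By (18), $\|J_1\mathbf e_j-J\mathbf e_j\|=O^*(\sqrt\eta)$. Summing the squares over $j$ completes the proof. □

### B.5 Superposing states

*Proof (Theorem 2).* The smoothing noise is centered and has second moment at most $CR^2$. So (11) gives

$$|\langle\tilde g(z),x_i\rangle-\langle z,v_i\rangle|\le C\eta(R^2+|z|^2).\tag{19}$$

Take $\theta<\zeta/2$. Since $\sum_i|J^*x_i|^2\le L^2n$, at least $N/2$ indices satisfy $|J^*x_i|^2\le2L^2n/N\le1/100$. Choose a set $I$ of $k=\lfloor R^{-8}\eta^{-2}\rfloor$ such indices. For $i\in I$ we have $|\langle Jv_i,x_i\rangle|\le1/4$.

Let $a=R^3\eta$ and $z=\sum_{i\in I}t_iv_i$, where the $t_i$ are independent and uniform on $[-a,a]$. Then $\mathbb E|z|^2\le2a^2k\le2R^{-2}$, and this remains true if one $t_i$ is fixed at $\pm a$. Integrating in $t_i$ and applying (19) at both endpoints gives

$$\mathbb E\langle\nabla\tilde g(z)v_i,x_i\rangle\ge|v_i|^2-C\eta R^2/a\ge3/4.$$

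Sum over $I$. By the Cauchy–Schwarz inequality and orthonormality of the $x_i$,

$$\frac k2\le\mathbb E\sum_{i\in I}\big\langle v_i,(\nabla\tilde g(z)-J)^*x_i\big\rangle\le\sqrt{2k}\;\mathbb E\|\nabla\tilde g(z)-J\|_{HS}.$$

The bounded differences inequality gives $\mathbb P(|z|>1)\le\exp(-cR^2)$. On that event we bound the last norm by $2L\sqrt n$, and otherwise we use Lemma 9. Hence $k=O^*(n\eta)$, that is,

$$n\ge c_\theta\,\eta^{-3+C\theta}$$

with an absolute constant $C$. For $C\theta<\zeta$ and small $\eta$, this contradicts $n<\eta^{-3+\zeta}$. □

## C Correlated forecasts

The next lemma uses the dyadic summation argument of Enflo et al. [1975].

**Lemma 10.** *Suppose $g:\mathbb R^n\to X$ satisfies (13) for all $z,z'$. Suppose also that $\|g(0)\|\le\varepsilon$ and $\|g(v_i)-x_i\|\le\varepsilon$ for $i\le N$, where the $x_i$ are orthonormal. Then*

$$n\ge c\min\{N,\exp(c/\sqrt\varepsilon)\}.$$

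*Proof.* We may assume $\varepsilon$ is below a small absolute constant, so that $|v_i|\le2$. Let $f(z)=(g(z)-g(-z))/2$. Applying (14) at the midpoints of $[-z,z]$, $[z,z']$ and $[0,z+z']$ gives

$$\|f(z)-g(z)\|\le C\sqrt\varepsilon(1+|z|),\qquad\|f(z+z')-f(z)-f(z')\|\le C\sqrt\varepsilon(1+|z|+|z'|).$$

Let $m$ be the largest power of two not exceeding $\min\{N,\exp(c/\sqrt\varepsilon)\}$. Put $z_\sigma=\sum_{i\le m}\sigma_iv_i$, with independent uniform signs $\sigma_i$, and expand $f(z_\sigma)$ along a binary tree.

The additivity errors at a given level are independent. They are centered because $f$ is odd. For blocks of size $2^l$, there are $m/2^l$ errors, each with second moment at most $C\varepsilon2^l$. Each level therefore contributes at most $C\sqrt{\varepsilon m}$ in $L^2$. The same bound covers replacing $f(v_i)$ by $x_i$ at the leaves, and $f$ by $g$ at the root. For $c$ small enough,

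$$\Big(\mathbb E\Big\|g(z_\sigma)-\sum_{i\le m}\sigma_ix_i\Big\|^2\Big)^{1/2}\le C\sqrt{\varepsilon m}\,\log(2m)\le\frac{\sqrt m}{20}.$$

By Markov's inequality, at least half of all sign vectors have error at most $\sqrt m/10$ and $|z_\sigma|\le4\sqrt m$. A Hamming ball of radius $m/4$ has measure at most $\exp(-m/8)$. So we can select at least $\frac12\exp(m/8)$ of these vectors with pairwise Hamming distance above $m/4$.

The corresponding points $g(z_\sigma)$ are $0.8\sqrt m$-separated. By (13), the $z_\sigma$ are $\sqrt m/2$-separated. Comparing volumes gives $17^n\ge\frac12\exp(m/8)$, and hence $n\ge cm$. □

*Proof (Theorem 3).* Use the conventions of Appendix B.1. Every Gaussian supported on a line has covariance of rank at most one. Lemma 7 therefore gives (13) for all pairs, with $\varepsilon=C_\theta\eta^{1-C\theta}\ge\eta$. The other hypotheses of Lemma 10 were checked in Appendix B.1. For $C\theta<\zeta$ and small $\eta$, we have $c/\sqrt\varepsilon\ge\eta^{-1/2+\zeta}$, and Lemma 10 gives the result. □
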